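\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Condition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tril}{tril}
\DeclareMathOperator{\Diag}{diag}
\newcommand{\ui}[1]{|\!|\!|#1|\!|\!|}

\title{Singular Values of Optimal Backward Perturbations for the Linear Least-Squares Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\footnotesize
{\bf Abstract}: The perturbation that attains the least-squares backward error is optimal in the Frobenius norm. This paper determines how far from optimal it can be in other unitarily invariant norms. With $n$ unknowns, $d$ right-hand sides and $k=\min(n,d)$, the worst-case factor is $(\sqrt2/\pi+o(1))\ln k$, while in each Schatten $p$-norm with $1<p<\infty$ it is bounded independently of the dimensions. The proof rests on an exact identity that recovers the optimal perturbation from any valid one. A different perturbation is shown to be optimal within a factor of $50$ in all unitarily invariant norms at once. The sums of squares of its leading singular values are given, up to constants, by truncations of Hallman's decomposition of the backward error.
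\end{quote}

\section{Introduction}
Let $X$ be an approximate minimizer of $\|AX-B\|_F$, where $A\in\mathbb{R}^{m\times n}$ and $B\in\mathbb{R}^{m\times d}$, and fix a weight $\theta\in(0,\infty]$. Call a perturbation $\Delta=[\delta A,\theta\,\delta B]$ {\em valid} if
\[
(A+\delta A)^T(A+\delta A)X=(A+\delta A)^T(B+\delta B).
\]
For $\theta=\infty$ it is understood that $\delta B=0$ and $\Delta=[\delta A,0]$. The {\em backward error} $\mu$ is the least Frobenius norm of a valid perturbation, and $\Delta_F$ will denote any perturbation that attains it. We assume the following throughout.

\begin{assumption}
Either $\theta<\infty$ or $X$ has full column rank.
\end{assumption}

Put $R_\theta\equiv(B-AX)(X^TX+\theta^{-2}I)^{-1/2}$. By the work of Wald\'en, Karlson and Sun \cite{wks,sun},
\begin{equation}\label{eq:mu}
\mu^2=\mu^2(A,R_\theta)\equiv\min_\Pi\ \|\Pi A\|_F^2+\|\Pi^\perp R_\theta\|_F^2,
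\end{equation}
where $\Pi$ ranges over orthogonal projectors and $\Pi^\perp\equiv I-\Pi$. Hallman \cite[Thm.~1]{hallman26} recently showed that, with $k\equiv\min(n,d)$,
\begin{equation}\label{eq:hallman}
\mu^2(A,R_\theta)=\max_{P^TP=Q^TQ=I_k}\ \sum_{i=1}^k\mu^2(Ap_i,R_\theta q_i),
\end{equation}
where $p_i$ and $q_i$ are the columns of $P$ and $Q$.

Equation \eqref{eq:hallman} has the same form as the identity $\|M\|_F^2=\max\sum_i(p_i^TMq_i)^2$, whose maximum is attained by the singular vectors of $M$. Nearness problems solved by the SVD often have a single solution that is best in every unitarily invariant norm. This holds for low-rank approximation \cite{mirsky}, and for the backward error of the consistent problem $AX=B$. We therefore ask whether the least-squares backward error has singular values in the same sense. Is $\Delta_F$ nearly optimal in every unitarily invariant norm $\ui{\cdot}$, and if not, is some other perturbation?

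Our first theorem answers the first question with the sharp leading constant.

\begin{theorem}\label{thm:frob}
Let $\rho_k$ be the least number such that $\ui{\Delta_F}\le\rho_k\ui{\Delta}$ for every problem with $\min(n,d)=k$, every valid $\Delta$ and every unitarily invariant norm. Then
\[
\rho_k=\frac{\sqrt2}{\pi}\ln k+O(\ln\ln k)\qquad(k\to\infty),
\]
and this growth already occurs in the spectral norm. For every $k$, $\rho_k\le 4+\frac2\pi\ln(k+1)$. In the Schatten $p$-norm, $1<p<\infty$, the factor is at most $Cp^2/(p-1)$ for an absolute constant $C$.
\end{theorem}

The second theorem shows that a different choice of perturbation removes the logarithm.

\begin{theorem}\label{thm:all}
Every problem has a valid perturbation $\Delta_*$ such that
\[
\ui{\Delta_*}\le 50\,\ui{\Delta}
\]
for every valid $\Delta$ and every unitarily invariant norm.
\end{theorem}

Neither theorem restricts $m$, the rank of $A$ or the accuracy of $X$. We also give two applications to error bounds. The best $j$ terms in \eqref{eq:hallman} determine $\sum_{i\le j}\sigma_i^2(\Delta_*)$ up to a constant factor. And the loss incurred by $\Delta_F$ is at most doubly logarithmic in $k\|[A,R_\theta]\|_2/\mu$.

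For $d=1$ the perturbation $\Delta_F$ has rank at most two, and bounds in the spectral norm were given in \cite{wks}. For general $d$, comparing norms gives a factor of order $\sqrt k$ in the spectral and nuclear norms, and we know of no better published bound. Noferini and Poloni \cite{np} characterize the nearness problems that have an exact common minimizer for all unitarily invariant norms; Example~\ref{ex:noexact} shows that ours has none in general. The closest relative of Theorem~\ref{thm:all} is due to Pisier \cite[Thm.~2.1]{pisier92}. Extending \cite{klw}, he proved that one triangular matrix nearly attains the distance from a given matrix to the triangular matrices in both the spectral and nuclear norms. The linear step in our proof is an analogue of his result, although the set of valid perturbations is not convex. The logarithm in Theorem~\ref{thm:frob} comes from triangular truncation \cite{kp,acn}.

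Section~\ref{sec:background} collects notation and tools. Section~\ref{sec:identity} derives the identity behind Theorem~\ref{thm:frob}, and Section~\ref{sec:main} proves both theorems. The applications are in Section~\ref{sec:bounds}, and Section~\ref{sec:conclusion} lists what remains open. Two technical lemmas are proved in the appendices.

\section{Background}\label{sec:background}
From here on we write $R$ for $R_\theta$, and all projectors are orthogonal. The matrices
\[
N\equiv\begin{bmatrix}I_n\\0\end{bmatrix},\qquad
W\equiv\begin{bmatrix}X\\-\theta^{-1}I\end{bmatrix}(X^TX+\theta^{-2}I)^{-1/2}
\]
have orthonormal columns, and $\Delta$ is valid exactly when $(A+\Delta N)^T(R-\Delta W)=0$. Every projector $\Pi$ gives a valid perturbation
\[
\Delta_\Pi\equiv\Pi^\perp RW^T-\Pi AN^T,
\]
because $\Pi(A+\Delta_\Pi N)=0$ and $\Pi^\perp(R-\Delta_\Pi W)=0$. Conversely, if $\Delta$ is valid and $\Pi$ projects onto the range of $R-\Delta W$, then
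\begin{equation}\label{eq:EF}
E\equiv\Pi A=-\Pi\Delta N,\qquad F\equiv\Pi^\perp R=\Pi^\perp\Delta W.
\end{equation}
Hence $\|\Delta\|_F\ge\|\Delta_\Pi\|_F$, with equality only if $\Delta=\Delta_\Pi$. It follows that $\Delta_F=\Delta_{\Pi_0}$ for some minimizer $\Pi_0$ of \eqref{eq:mu}. By \eqref{eq:EF}, each summand in \eqref{eq:hallman} is at most $2\|\Delta\|_2^2$, so
\begin{equation}\label{eq:crude}
\mu\le\sqrt{2k}\,\|\Delta\|_2\qquad\text{for every valid }\Delta.
\end{equation}

\subsection{The Karlson-Wald\'en equation}
The Karlson-Wald\'en estimate \cite{kw,hallman20} is the least value of $\|[E,F]\|_F$ over solutions of the linear equation
\begin{equation}\label{eq:kw}
A^TF+E^TR=A^TR.
\end{equation}
The pair \eqref{eq:EF} is one solution. We identify a pair with the block diagonal matrix $x=F\oplus E$, and write $\mathcal B$ for the space of such matrices with the trace inner product. Define
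\[
L(Y)\equiv AY\oplus RY^T,\qquad \mathcal S\equiv\{L(Y):Y\in\mathbb{R}^{n\times d}\}\subseteq\mathcal B.
\]
We have $\langle F\oplus E,L(Y)\rangle=\langle A^TF+E^TR,Y\rangle$. Therefore $\ell(L(Y))\equiv\langle A^TR,Y\rangle$ defines a linear functional on $\mathcal S$, and
\begin{equation}\label{eq:dual}
x\text{ solves \eqref{eq:kw}}\iff\langle x,y\rangle=\ell(y)\text{ for all }y\in\mathcal S.
\end{equation}

\subsection{Tools from matrix analysis}
A unitarily invariant norm is regarded as a function of the leading singular values, so that it applies to matrices of any size. It is normalized so that $\|M\|_2\le\ui{M}\le\|M\|_*$, where $\|\cdot\|_*$ is the nuclear norm. For real $\tau\ge0$ let
\[
\|M\|_{(\tau)}\equiv\min_{M=M_1+M_2}\big(\|M_1\|_*+\tau\|M_2\|_2\big)=\min_{t\ge0}\big(e_M(t)+\tau t\big),
\]
where $e_M(t)\equiv\sum_i(\sigma_i(M)-t)_+$. For integer $\tau$ this is the sum of the $\tau$ largest singular values, and it is linear in $\tau$ between integers. By Ky Fan's theorem \cite[Thm.~IV.2.2]{bhatia}, an inequality between two matrices in all these norms holds in every unitarily invariant norm.

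Say that a linear map $\mathcal T$ on matrices, or on block diagonal matrices, has {\em type $(\alpha,\beta)$} if it expands the spectral norm by at most $\alpha$ and the nuclear norm by at most $\beta$. Types multiply under composition. Applying $\mathcal T$ to an optimal splitting of $M$ gives
\begin{equation}\label{eq:type}
\|\mathcal TM\|_{(\tau)}\le\beta\|M\|_{(\tau\alpha/\beta)},\qquad\ui{\mathcal TM}\le\max(\alpha,\beta)\ui{M}.
\end{equation}
Nuclear norm bounds need only be checked on matrices of rank one. In this way one finds that, for any projector $\Pi$,
\begin{align}
\Delta&\mapsto\Pi^\perp\Delta W\oplus(-\Pi\Delta N)&&\text{has type }(1,\sqrt2),\label{eq:split}\\
F\oplus E&\mapsto\Pi^\perp FW^T-\Pi EN^T&&\text{has type }(\sqrt2,1).\label{eq:join}
\end{align}

Let $\|\Phi\|_\circ$ be the norm of the entrywise product $M\mapsto\Phi\circ M$ with respect to the spectral norm. By duality it is also the norm with respect to the nuclear norm. Estimates of the following kind are standard \cite{acn,davies}; Appendix~\ref{apx:schur} proves this version.

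\begin{lemma}\label{lem:schur}
For finite nonnegative sequences $(a_i)$ and $(r_j)$, put
\[
\Phi_{ij}=\frac{a_i^2}{a_i^2+r_j^2},\qquad\Psi_{ij}=\frac{a_ir_j}{a_i^2+r_j^2},
\]
with $\Phi_{ij}=1$ and $\Psi_{ij}=0$ if $a_i=r_j=0$. Let $l\ge1$ be an integer.
\begin{itemize}
\item[(a)] $\|\Psi\|_\circ\le\frac12$.
\item[(b)] If one of the sequences takes at most $l$ nonzero values, then $\|\Phi\|_\circ\le\frac32+\frac1\pi\ln(l+1)$.
\item[(c)] If the nonzero $r_j$ lie in an interval $[\tau,4^l\tau)$, then $\|\Phi\|_\circ\le\frac52+\frac1\pi\ln(l+1)$.
\item[(d)] The map $M\mapsto\Phi\circ M$ expands the Schatten $p$-norm by at most $C_0p^2/(p-1)$, where $C_0$ is an absolute constant.
\end{itemize}
\end{lemma}

Lastly, we use Parrott's theorem \cite{parrott}. If the first block row and first block column of a $2\times2$ block matrix are contractions (have spectral norm at most $1$), then the remaining block can be chosen to make the whole matrix a contraction.

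\section{An identity for the optimal perturbation}\label{sec:identity}
This section expresses $\Delta_F$ in terms of an arbitrary valid perturbation. The expression is exact, however far $X$ is from a solution. Let $\Delta_F=\Delta_{\Pi_0}$ and write
\[
A_0=\Pi_0^\perp A,\qquad E_0=\Pi_0A,\qquad R_0=\Pi_0R,\qquad F_0=\Pi_0^\perp R.
\]
The objective in \eqref{eq:mu} equals $\|R\|_F^2+\tr\Pi(AA^T-RR^T)$. So the range of $\Pi_0$ contains the negative eigenspace of $AA^T-RR^T$ and is orthogonal to the positive one. Consequently
\begin{equation}\label{eq:opt}
A_0E_0^T=F_0R_0^T,\qquad F_0F_0^T\preceq A_0A_0^T,\qquad E_0E_0^T\preceq R_0R_0^T.
\end{equation}

\begin{lemma}\label{lem:Y}
There is a contraction $Y\in\mathbb{R}^{n\times d}$ with $F_0=A_0Y$ and $E_0=R_0Y^T$. In particular, $E_0$ and $F_0$ have rank at most $k$.
\end{lemma}
\begin{proof}
By the inequalities in \eqref{eq:opt}, $Y_1=A_0^\dagger F_0$ and $Y_2=(R_0^\dagger E_0)^T$ are contractions with $A_0Y_1=F_0$ and $R_0Y_2^T=E_0$. Let $P_A=A_0^\dagger A_0$ and $P_R=R_0^\dagger R_0$. Then $Y_1=P_AY_1$ and $Y_2=Y_2P_R$, and the equality in \eqref{eq:opt} gives $Y_1P_R=P_AY_2$. Parrott's theorem provides a contraction $Y$ with $P_AY=Y_1$ and $YP_R=Y_2$.
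\end{proof}

\begin{remark}
Suppose that $[A,R]$ has full column rank and $n\ge d$. In \cite{hallman26} the range of $\Pi_0$ is obtained from a hyperbolic CS decomposition as the range of $APS+RQC$, where $C^2-S^2=I$ and $(P,Q)$ attains the maximum in \eqref{eq:hallman}. Then $Y=-PSC^{-1}Q^T$, so these optimal test vectors are singular vectors of $Y$.
\end{remark}

Define
\[
\hat A\equiv A-RY^T=A_0(I-YY^T),\qquad\hat R\equiv R-AY=R_0(I-Y^TY).
\]
Given a valid $\Delta$, with $\Pi,E,F$ as in \eqref{eq:EF}, also define
\[
\widetilde F\equiv\Pi_0^\perp(F+EY),\qquad\widetilde E\equiv\Pi_0(E+FY^T),\qquad\Omega\equiv\Pi_0^\perp\Pi\,\Pi_0.
\]
Pad these matrices, along with $E_0$, $F_0$ and $Y$, with zeros to a common square size. Take SVDs $\hat A=U_1\Diag(a_i)V_1^T$ and $\hat R=U_2\Diag(r_j)V_2^T$.

\begin{lemma}\label{lem:identity}
With $\Phi$ and $\Psi$ as in Lemma~\ref{lem:schur},
\begin{align}
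F_0&=\widetilde F+\Omega\hat R\label{eq:id1}\\
&=U_1\big(\Phi\circ(U_1^T\widetilde FV_2)+\Psi\circ(V_1^T\widetilde E^TU_2)\big)V_2^T.\label{eq:id2}
\end{align}
The corresponding formulas for $E_0$ are obtained by exchanging $(A,\Pi,\Pi_0,Y)$ with $(R,\Pi^\perp,\Pi_0^\perp,Y^T)$.
\end{lemma}
\begin{proof}
We have $F+EY=R-\Pi\hat R$ and $\hat R=\Pi_0\hat R$. Multiplying the first equation by $\Pi_0^\perp$ gives \eqref{eq:id1}. In the same way, $E+FY^T=A-\Pi^\perp\hat A$ and $\hat A=\Pi_0^\perp\hat A$ give $E_0^T=\widetilde E^T-\hat A^T\Omega$. Moreover
\[
F_0\hat R^T=A_0Y(I-Y^TY)R_0^T=A_0(I-YY^T)YR_0^T=\hat AE_0^T.
\]
Put $f=U_1^TF_0V_2$, $g=V_1^TE_0^TU_2$ and $w=U_1^T\Omega U_2$, and define $\tilde f,\tilde g$ likewise from $\widetilde F,\widetilde E$. The three equations become
\[
f_{ij}=\tilde f_{ij}+r_jw_{ij},\qquad g_{ij}=\tilde g_{ij}-a_iw_{ij},\qquad r_jf_{ij}=a_ig_{ij}.
\]
Eliminating $g_{ij}$ and $w_{ij}$ yields $(a_i^2+r_j^2)f_{ij}=a_i^2\tilde f_{ij}+a_ir_j\tilde g_{ij}$. If $a_i=r_j=0$, the first equation gives $f_{ij}=\tilde f_{ij}$. This proves \eqref{eq:id2}.
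\end{proof}

\section{Main results}\label{sec:main}

\subsection{The Frobenius-optimal perturbation}
\begin{proof}[Proof of Theorem~\ref{thm:frob}]
{\em The bound for every $k$.} Hold $\Pi$, $\Pi_0$ and $Y$ fixed, and regard
\begin{equation}\label{eq:chain}
\Delta\ \mapsto\ \widetilde F\oplus\widetilde E\ \mapsto\ F_0\oplus E_0\ \mapsto\ \Delta_F
\end{equation}
as a composition of linear maps. The first has type $(\sqrt2,2)$. Its spectral bound holds because $E$ and $F$ have orthogonal ranges. For the nuclear bound, the image of $uv^T$, with $u$ and $v$ unit vectors, has nuclear norm at most
\[
\|\Pi_0^\perp\Pi^\perp u\|_2+\|\Pi_0^\perp\Pi u\|_2+\|\Pi_0\Pi u\|_2+\|\Pi_0\Pi^\perp u\|_2\le2,
\]
since the squares of the four terms add up to $1$.

One of $\hat A,\hat R$ has rank at most $k$. By Lemmas~\ref{lem:schur} and~\ref{lem:identity}, the second map has type $(\kappa+\frac12,\kappa+\frac12)$, where $\kappa\equiv\frac32+\frac1\pi\ln(k+1)$. The third map is \eqref{eq:join} for $\Pi_0$. The composition therefore has type $(2\kappa+1,2\kappa+1)$, which gives $\rho_k\le4+\frac2\pi\ln(k+1)$. Using Lemma~\ref{lem:schur}(d) for the second map gives the Schatten bound.

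{\em The asymptotic upper bound.} We show that the terms $EY$ and $FY^T$ do not contribute to leading order. Scale the data so that $\ui{\Delta}=1$; then $\ui{\widetilde F},\ui{\widetilde E}\le2$. Let $Q_1,Q_2,Q_3$ project onto the columns of $V_2$ for which $r_j$ lies in $[0,1/k)$, $[1/k,k)$ and $[k,\infty)$, respectively.

Multiply \eqref{eq:id1} on the right by $Q_1$ and on the left by the projector $F_0F_0^\dagger$, whose rank is at most $k$. This gives
\[
\ui{F_0Q_1}\le2+k\|\hat RQ_1\|_2\le3.
\]
Applying Lemma~\ref{lem:schur}(a),(c) to the columns in \eqref{eq:id2} with $1/k\le r_j<k$ gives
\[
\ui{F_0Q_2}=O(\ln\ln k).
\]
Next, $Y\hat R^T=(I-YY^T)E_0^T$ has spectral norm at most $\mu$. So $\|YQ_3\|_2\le\mu/k\le\sqrt{2/k}$ by \eqref{eq:crude}. By \eqref{eq:id2}, the matrix $F_0Q_3$ then differs from
\[
F'\equiv U_1\big(\Phi\circ(U_1^T\Pi_0^\perp FQ_3V_2)\big)V_2^T
\]
by a matrix of norm at most $\kappa\sqrt{2/k}+1=O(1)$. Thus $\ui{F_0-F'}=O(\ln\ln k)$, and symmetrically $\ui{E_0-E'}=O(\ln\ln k)$ for the analogous matrix $E'$.

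By \eqref{eq:split}, the map $\Delta\mapsto F'\oplus E'$ has type $(\kappa,\sqrt2\kappa)$. Composing it with \eqref{eq:join} gives $\ui{\Delta_F}\le\sqrt2\kappa+O(\ln\ln k)$.

{\em The lower bound.} Let $l=\lfloor k/2\rfloor\ge1$. Define $T\in\mathbb{R}^{k\times k}$ by $T_{ij}=1/(\pi(i-j+\frac12))$ for $i,j\le l$, and by zero elsewhere. Its nonzero block is a section of a Toeplitz operator whose symbol has modulus $1$, so $\|T\|_2\le1$. Put
\[
v=(e_1+\dots+e_l)/\sqrt l,\qquad M=T(I-vv^T).
\]
Let $\tril$ denote the lower triangular part, including the diagonal. Since $\|\tril(Tvv^T)\|_F\le1$,
\begin{equation}\label{eq:hilbert}
v^T\tril(M)v\ge\frac1\pi\sum_{s=0}^{l-1}\frac{l-s}{l(s+\frac12)}-1\ge\frac1\pi\ln l-1.
\end{equation}
The row space of $M$ lies in $\operatorname{span}(e_1,\dots,e_l)\cap v^\perp$. Choose an orthogonal $O$ that fixes $v$ and carries this row space into $\operatorname{span}(e_{l+1},\dots,e_k)$. Then $M^TM+OM^TMO^T\preceq I$.

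Take $\theta=\infty$ and $X=I_k$, so that $W=N$. With $D=\Diag(\omega,\omega^2,\dots,\omega^k)$ and $\omega>1$, let
\[
A=\begin{bmatrix}D\\ \epsilon M\end{bmatrix},\qquad R=\begin{bmatrix}\epsilon M\\ D\end{bmatrix}O^T,\qquad B=A+R.
\]
If $\Pi$ projects onto the last $k$ coordinates, then $\|\Delta_\Pi\|_2\le\epsilon$. As $\epsilon\to0$ we have $AA^T-RR^T\to D^2\oplus(-D^2)$, so $\Pi_0\to\Pi$. Since $\mu=O(\epsilon)$, along a subsequence
\[
F_0/\epsilon\to\begin{bmatrix}fO^T\\0\end{bmatrix},\qquad E_0/\epsilon\to\begin{bmatrix}0\\g^T\end{bmatrix}
\]
for some matrices $f,g$. In the limit, $A_0^TF_0+E_0^TR_0=A^TR$ and $A_0E_0^T=F_0R_0^T$ become $Df+gD=DM+M^TD$ and $Dg=fD$. Their solution is
\[
f_{ij}=g_{ji}=\frac{\omega^i(\omega^iM_{ij}+\omega^jM_{ji})}{\omega^{2i}+\omega^{2j}}.
\]
Because $O^Tv=v$, it follows that $\|\Delta_FNv\|_2/\epsilon\to\sqrt2\|fv\|_2$. Finally $f\to\tril(M)$ as $\omega\to\infty$. By \eqref{eq:hilbert}, the worst-case factor in the spectral norm is at least $\frac{\sqrt2}{\pi}\ln\lfloor k/2\rfloor-\sqrt2$.
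\end{proof}

The lower bound also holds for each finite $\theta$. Keep $A$ and $R$, take $X=tI$ with the corresponding $B$, and let $t\to\infty$, so that $W\to N$.

\subsection{One perturbation for all norms}
The plan is to find a solution of \eqref{eq:kw} that is good in every norm and convert it into a valid perturbation. The conversion costs a factor of $2$ in each direction.

\begin{lemma}\label{lem:round}
If $(E,F)$ solves \eqref{eq:kw}, then there is a projector $\Pi$ such that $\|\Pi Ap\|_2\le2\|Ep\|_2$ and $\|\Pi^\perp Rq\|_2\le2\|Fq\|_2$ for all $p$ and $q$.
\end{lemma}
\begin{proof}
Equation \eqref{eq:kw} says that $(A-E)^T(R-F)=E^TF$. For $\delta>0$ put $G=(E^TE+\delta I)^{1/2}$. Let $\Pi^\perp$ project onto the left singular vectors of $(A-E)G^{-1}$ whose singular values exceed $1$. Then $\|\Pi(A-E)p\|_2\le\|Gp\|_2$.

A unit vector $u$ in the range of $\Pi^\perp$ has the form $(A-E)G^{-1}z$ with $\|z\|_2\le1$. Hence
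\[
u^T(R-F)q=z^TG^{-1}E^TFq\le\|Fq\|_2,
\]
and so $\|\Pi^\perp(R-F)q\|_2\le\|Fq\|_2$. Take a limit point of these projectors as $\delta\to0$, and use the triangle inequality.
\end{proof}

The main work is in the next lemma, which is proved in Appendix~\ref{apx:split}. Part (b) is needed only in Section~\ref{sec:bounds}.

\begin{lemma}\label{lem:split}
Let $y=L(Y)$ for any $Y\in\mathbb{R}^{n\times d}$, and let $\gamma\equiv9+6\sqrt2$.
\begin{itemize}
\item[(a)] There is a finite decomposition $y=\sum_ju_j$ with $u_j\in\mathcal S$ such that
\[
\sum_j\min\big(\|u_j\|_*,\ \tau\|u_j\|_2\big)\le\gamma\|y\|_{(\tau)}\qquad\text{for all }\tau>0.
\]
\item[(b)] If $A$ and $R$ have full column rank, then $Y$ is a sum of rank-one matrices $Y_i$ with $\sum_i\|L(Y_i)\|_*=\|y\|_*$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\varphi(\tau)$ be the minimum of $\|x\|_{(\tau)}$ over the solutions of \eqref{eq:kw}. This function is concave and nondecreasing, and $\varphi(0)=0$. So the numbers $s_i=\varphi(i)-\varphi(i-1)$, $1\le i\le n+d$, are nonnegative and nonincreasing.

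Take $y\in\mathcal S$, decompose it by Lemma~\ref{lem:split}(a), and discard zero terms. Put $\tau_j=\|u_j\|_*/\|u_j\|_2$. The definition of $\|\cdot\|_{(\tau)}$ gives $\langle x,u_j\rangle\le\|u_j\|_2\|x\|_{(\tau_j)}$ for every $x$. Thus $\ell(u_j)\le\|u_j\|_2\,\varphi(\tau_j)$ by \eqref{eq:dual}.

The piecewise linear interpolant of $\varphi$ at the points $\tau_j$ and $0,1,\dots,n+d$ is concave and nondecreasing. It therefore has the form $\sum_hc_h\min(\tau,\beta_h)$ with $c_h\ge0$ and $\beta_h>0$. Hence
\begin{align*}
\ell(y)&\le\sum_hc_h\sum_j\min\big(\|u_j\|_*,\ \beta_h\|u_j\|_2\big)\\
&\le\gamma\sum_hc_h\|y\|_{(\beta_h)}=\gamma\sum_is_i\sigma_i(y),
\end{align*}
where the last step uses $\|y\|_{(\beta)}=\sum_i(\min(i,\beta)-\min(i-1,\beta))\sigma_i(y)$.

The right-hand side is a seminorm on $\mathcal B$. By the Hahn-Banach theorem and \eqref{eq:dual}, some solution $x_*$ of \eqref{eq:kw} satisfies $\langle x_*,y\rangle\le\gamma\sum_is_i\sigma_i(y)$ for all $y\in\mathcal B$. Choose $y$ to be the block diagonal partial isometry formed from $j$ leading singular pairs of $x_*$. This gives $\|x_*\|_{(j)}\le\gamma\varphi(j)$. By linearity between integers, $\|x_*\|_{(\tau)}\le\gamma\|x\|_{(\tau)}$ for every solution $x$ and every $\tau$.

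Apply Lemma~\ref{lem:round} to $x_*$ to get $\Pi_*$, and set $\Delta_*=\Delta_{\Pi_*}$. Let $\Delta$ be valid, with $E,F$ as in \eqref{eq:EF}. Using \eqref{eq:type}--\eqref{eq:join}, for every $j$,
\begin{align*}
\|\Delta_*\|_{(j)}&\le\|\Pi_*^\perp R\oplus\Pi_*A\|_{(\sqrt2j)}\le2\|x_*\|_{(\sqrt2j)}\\
&\le2\gamma\|F\oplus E\|_{(\sqrt2j)}\le2\sqrt2\,\gamma\|\Delta\|_{(j)}.
\end{align*}
Since $2\sqrt2\,\gamma=24+18\sqrt2<50$, Ky Fan's theorem finishes the proof.
\end{proof}

Some loss is unavoidable, even for one right-hand side.

\begin{example}\label{ex:noexact}
Let $A=[2,0]^T$, $B=[\epsilon,1]^T$, $X=0$ and $\theta=1$. Then $\Delta=[e,f]$ is valid when $(2+e_1)(\epsilon+f_1)+e_2(1+f_2)=0$. With the other entries zero, $f_1=e_2=-2\epsilon/3$ gives spectral norm $2\epsilon/3$, and $f_1=-\epsilon$ gives nuclear norm $\epsilon$. But every valid $\Delta$ of size $O(\epsilon)$ satisfies
\[
\|\Delta\|_2+\|\Delta\|_*\ge2|f_1|+|e_2|\ge2\epsilon-O(\epsilon^2).
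\]
So the constant in Theorem~\ref{thm:all} cannot be reduced below $6/5$.
\end{example}

\section{Application to error bounds}\label{sec:bounds}

\subsection{Lower bounds from a truncated decomposition}
For $1\le j\le k$, define
\[
\mu_j^2\equiv\max_{P^TP=Q^TQ=I_j}\ \sum_{i=1}^j\mu^2(Ap_i,Rq_i).
\]
For given $P$ and $Q$ the sum costs $j$ products with each of $A$ and $R$, since each summand has a closed form \cite[Thm.~3]{hallman26}. The next theorem identifies what these shorter sums measure.

\begin{theorem}\label{thm:trunc}
For $1\le j\le k$,
\[
\tfrac12\mu_j^2\le\min_{\Delta\text{ valid}}\ \sum_{i=1}^j\sigma_i^2(\Delta)\le12\mu_j^2.
\]
Consequently $\mu_j/\sqrt2\le(\sum_{i\le j}\sigma_i^2(\Delta_*))^{1/2}\le175\,\mu_j$ for all $j\le k$ simultaneously.
\end{theorem}
\begin{proof}
Applying \eqref{eq:hallman} to $(AP,RQ)$ shows that $\mu_j=\max_{P,Q}\mu(AP,RQ)$. If $\Delta$ is valid, then \eqref{eq:mu} and \eqref{eq:EF} give
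\[
\mu^2(AP,RQ)\le\|\Delta NP\|_F^2+\|\Delta WQ\|_F^2\le2\sum_{i\le j}\sigma_i^2(\Delta).
\]

For the other inequality, first let $Y$ be any matrix of rank at most $j$. Write $Y=PKQ^T$ with $P^TP=Q^TQ=I_j$, and let $\Pi$ attain $\mu(AP,RQ)$. Then
\begin{equation}\label{eq:lowrank}
\langle A^TR,Y\rangle=\langle\Pi^\perp RQ,APK\rangle+\langle\Pi AP,RQK^T\rangle\le\mu_j\|L(Y)\|_F.
\end{equation}

A general $Y\ne0$ is handled by Maurey's sampling argument \cite{maurey}. Suppose that $A$ and $R$ have full column rank, and take $y=L(Y)$ and $Y_i$ as in Lemma~\ref{lem:split}(b). Let $\bar Y$ be the mean of $j$ independent samples, each equal to $Y_i/\pi_i$ with probability $\pi_i=\|L(Y_i)\|_*/\|y\|_*$. Then $\bar Y$ has rank at most $j$ and expectation $Y$, and
\[
\mathbb E\|L(\bar Y)\|_F^2\le\|y\|_F^2+\frac1j\sum_i\frac{\|L(Y_i)\|_F^2}{\pi_i}\le\|y\|_F^2+\frac{\|y\|_*^2}{j}.
\]
Taking expectations in \eqref{eq:lowrank} gives
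\begin{equation}\label{eq:maurey}
\ell(y)\le\mu_j\big(\|y\|_F^2+\|y\|_*^2/j\big)^{1/2}.
\end{equation}
Without the rank assumption, form $L$ from $[A^T,\delta I]^T$ and $[R^T,\delta I]^T$ instead. This only increases the right-hand side of \eqref{eq:lowrank}, so the same argument applies, and \eqref{eq:maurey} follows as $\delta\to0$.

By the Hahn-Banach theorem, \eqref{eq:kw} has a solution $x=F\oplus E$ for which $\langle x,y\rangle$ obeys the bound \eqref{eq:maurey} on all of $\mathcal B$. Let $y$ be the direct sum of the rank-$j$ truncated SVDs of $F$ and $E$. Then $\langle x,y\rangle=\|y\|_F^2$ and $\|y\|_*^2\le2j\|y\|_F^2$, so $\|y\|_F^2\le3\mu_j^2$. Take $\Pi$ from Lemma~\ref{lem:round}. The sum of the $j$ largest eigenvalues of
\[
\Delta_\Pi^T\Delta_\Pi=WR^T\Pi^\perp RW^T+NA^T\Pi AN^T
\]
is then at most $4\|y\|_F^2\le12\mu_j^2$. The last claim follows from Theorem~\ref{thm:all}.
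\end{proof}

\subsection{An upper bound at finite precision}
The extreme examples for Theorem~\ref{thm:frob} have singular values spread over exponentially many scales. The following bound shows that a large loss requires such a spread, or else an exponentially large $k$.

\begin{theorem}\label{thm:loglog}
Let $l\ge1$ be an integer with $4^l\mu>\sqrt2\,k^{3/2}\|[A,R]\|_2$. Then for every valid $\Delta$ and every unitarily invariant norm,
\[
\ui{\Delta_F}\le\Big(7+\frac2\pi\ln(l+1)\Big)\ui{\Delta}.
\]
\end{theorem}
\begin{proof}
Let $\tau=\mu/(\sqrt2k^{3/2})$. Since $\|\hat A\|_2\le\|A\|_2$ and $\|\hat R\|_2\le\|R\|_2$, all $a_i$ and $r_j$ are less than $4^l\tau$. In \eqref{eq:id2}, replace every $r_j<\tau$ by zero, so that $\Phi_{ij}=1$ and $\Psi_{ij}=0$ in those columns.

By \eqref{eq:id1}, the resulting error is $\Omega\hat RQ_0$, where $Q_0$ projects onto the corresponding columns of $V_2$. Its spectral norm is at most $\tau/2$, because $\Omega=\Pi_0^\perp(\Pi-\frac12I)\Pi_0$. Now multiply the modified formula on the left by $F_0F_0^\dagger$. This leaves $F_0$ unchanged and gives the error a nuclear norm of at most $k\tau/2$. Treat $E_0$ symmetrically.

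By \eqref{eq:crude}, the two errors contribute at most $k\tau\le\ui{\Delta}$ to $\ui{\Delta_F}$. By Lemma~\ref{lem:schur}(a),(c), the modified chain \eqref{eq:chain} expands norms by at most $2(3+\frac1\pi\ln(l+1))$.
\end{proof}

For instance, if $k\le10^6$ and $\mu\ge10^{-16}\|[A,R]\|_2>0$, then $l=42$ is admissible. In that case $\Delta_F$ is optimal within a factor of $10$ in every unitarily invariant norm.

\section{Conclusion}\label{sec:conclusion}
Up to a constant factor, the valid perturbations of a least-squares problem have a smallest element in the sense of weak majorization of singular values. Truncations of the decomposition \eqref{eq:hallman} measure the leading singular values of that element. The Frobenius-optimal perturbation can miss it by a factor asymptotic to $(\sqrt2/\pi)\ln k$, and by no more.

For problems of practical size, the bounds proved for $\Delta_F$ are smaller than $50$, so the interest of Theorem~\ref{thm:all} is its independence of the dimensions. We have not determined its best constant, which lies between $6/5$ and $50$. We also do not know whether the error term in Theorem~\ref{thm:frob} can be reduced to $O(1)$, or whether a perturbation with the property of $\Delta_*$ can be computed at the cost of a few SVDs.

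\section*{Statement on use of LLMs}
This manuscript, including its proofs, was written by a language model. No numerical experiments were performed.

\appendix
\section{Proof of Lemma~\ref{lem:schur}}\label{apx:schur}
(a) If $\Psi_{ij}=\langle x_i,z_j\rangle$ in a Hilbert space, then the Cauchy-Schwarz inequality gives $\|\Psi\|_\circ\le\max_i\|x_i\|\max_j\|z_j\|$. Take $x_i(u)=a_ie^{-ua_i^2}$ and $z_j(u)=r_je^{-ur_j^2}$ in $L^2(0,\infty)$, whose norms are at most $1/\sqrt2$.

(b) The matrix $\Phi$ is the average over $u\in(0,1)$ of the zero-one matrices
\[
\chi_{ij}=\mathbf 1[(1-u)a_i^2\ge ur_j^2].
\]
Put $h=l+1$. One side of this inequality takes at most $h$ values. By ranking them we can write $\chi_{ij}=\mathbf 1[\alpha_i-\beta_j\ge0]$, with integers satisfying $-h\le\alpha_i-\beta_j<h$. Let $\zeta=e^{\mathrm i\pi/h}$. For integers $-h\le s<h$, the discrete Fourier expansion gives
\[
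\mathbf 1[s\ge0]=\frac12+\frac1h\sum_{t=1,3,\dots,2h-1}\frac{\zeta^{ts}}{1-\zeta^{-t}}.
\]
Entrywise multiplication by $\zeta^{t(\alpha_i-\beta_j)}$ preserves singular values, so
\[
\|\chi\|_\circ\le\frac12+\frac1{2h}\sum_{t=1,3,\dots,2h-1}\csc\frac{t\pi}{2h}.
\]
The first and last cosecants are each at most $h$. By convexity, the others contribute at most $\frac1{2\pi}\int_{\pi/h}^{\pi-\pi/h}\csc x\,dx=\frac1\pi\ln\cot\frac{\pi}{2h}\le\frac1\pi\ln h$.

(c) Round each nonzero $r_j$ down to $\bar r_j\in\{\tau,4\tau,\dots,4^{l-1}\tau\}$, and form the corresponding $\bar\Phi$ and $\bar\Psi$. Columns with $r_j=0$ are unchanged. In the others,
\[
\bar\Phi_{ij}-\Phi_{ij}=\Psi_{ij}\bar\Psi_{ij}\,(r_j/\bar r_j-\bar r_j/r_j).
\]
Thus $\|\bar\Phi-\Phi\|_\circ\le\frac12\cdot\frac12\cdot4=1$, and (b) applies to $\bar\Phi$.

(d) After permuting rows and columns, each $\chi$ is a submatrix of a triangular matrix of ones. Macaev's theorem \cite{gk} states that triangular truncation of any order expands the Schatten $p$-norm by at most $C_0p^2/(p-1)$. Averaging over $u$ gives the claim. \qed

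\section{Proof of Lemma~\ref{lem:split}}\label{apx:split}
We may assume that $y\ne0$. Write $\sym H=(H+H^T)/2$.

\paragraph{Step 1: a normal form.}
Similar diagonalizations are used in the decomposition of bilinear forms \cite{ps}. Suppose that $A$ and $R$ have full column rank. Factor $Y=PQ^T$ with $P$ and $Q$ of full column rank, and take compact SVDs $AY=U_1\Sigma_1V_1^T$ and $YR^T=U_2\Sigma_2V_2^T$. Comparing rank factorizations gives nonsingular $T_1,T_2$ with
\begin{align*}
AP&=U_1\Sigma_1^{1/2}T_1,&Q^T&=T_1^{-1}\Sigma_1^{1/2}V_1^T,\\
P&=U_2\Sigma_2^{1/2}T_2,&Q^TR^T&=T_2^{-1}\Sigma_2^{1/2}V_2^T.
\end{align*}
Take an SVD $T_2T_1^{-1}=O_2\Lambda O_1^T$, with $\Lambda=\Diag(\lambda_a)$. Put $M_i=O_i^T\Sigma_iO_i$ and
\[
Y(K)=PT_1^{-1}O_1KO_1^TT_1Q^T.
\]
Then $Y(I)=Y$, and $L(Y(K))$ has the same nonzero singular values as
\begin{equation}\label{eq:normal}
M_1^{1/2}KM_1^{1/2}\ \oplus\ M_2^{1/2}\Lambda K\Lambda^{-1}M_2^{1/2}.
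\end{equation}
For $K=e_ae_a^T$, the matrix $Y(K)$ has rank one and \eqref{eq:normal} has nuclear norm $(M_1)_{aa}+(M_2)_{aa}$. Summing over $a$ proves (b).

\paragraph{Step 2: truncation inside $\mathcal S$.}
Write $e=e_y$. We claim that for each $t\ge0$ there is $y_t\in\mathcal S$ with
\begin{equation}\label{eq:trunc}
\|y_t\|_2\le3t,\qquad\|y-y_t\|_*\le3e(t).
\end{equation}
This is the analogue for $\mathcal S$ of \cite[Thm.~2.1(ii)]{pisier92}. The construction is a matrix version of the cut-off functions $1-(1-g)^2$ used for Hardy spaces; see \cite{kislyakov}.

Take $y_0=0$, and let $t>0$. It is enough to treat the setting of Step~1. In general, one applies that case to $[A^T,\delta I]^T$ and $[R^T,\delta I]^T$, deletes the added rows, and takes a limit point in $\mathcal S$ as $\delta\to0$.

Let $D_i=(M_i/t-I)_+$, so that $\tr D_1+\tr D_2=e(t)/t$. The matrix $\Theta_{ab}=2\lambda_a\lambda_b/(\lambda_a^2+\lambda_b^2)$ has unit diagonal, and it is a Gram matrix by Appendix~\ref{apx:schur}(a). Hence $\Gamma_i\equiv\Theta\circ D_i$ satisfies
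\[
\Gamma_i\succeq0,\qquad\tr\Gamma_i=\tr D_i,\qquad\sym(\Lambda^{-1}\Gamma_i\Lambda)=\sym(\Lambda\Gamma_i\Lambda^{-1})=D_i.
\]
Define
\[
H_1=\Lambda^{-1}\Gamma_1\Lambda+\Gamma_2,\qquad H_2=\Lambda H_1\Lambda^{-1}=\Gamma_1+\Lambda\Gamma_2\Lambda^{-1},
\]
so that $\sym H_i\succeq D_i$. Put $G_i=(I+H_i)^{-1}$, $C_i=I-G_i$ and $y_t=L(Y(I-C_1^2))$. By \eqref{eq:normal}, we must bound $M_i^{1/2}(I-C_i^2)M_i^{1/2}$ in the spectral norm and $M_i^{1/2}C_i^2M_i^{1/2}$ in the nuclear norm.

Let $S=I+\sym H_i$, so that $S\succeq I$ and $S\succeq M_i/t$. The matrix $Z=S^{1/2}G_iS^{1/2}$ is a contraction, because $Z^{-1}-I$ is skew-symmetric. Therefore
\[
S^{1/2}(I-C_i^2)S^{1/2}=2Z-ZS^{-1}Z
\]
has spectral norm at most $3$. This proves the first bound in \eqref{eq:trunc}.

Next, $\sym C_i-C_i^TC_i=G_i^T(\sym H_i)G_i\succeq0$. Hence $\|C_i\|_2\le1$ and $\|C_i\|_F^2\le\tr C_i$. The matrices $G_1$ and $G_0\equiv(I+\Lambda^{-1}\Gamma_1\Lambda)^{-1}$ are contractions, since their inverses have symmetric part $\succeq I$. So
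\[
\tr C_2=\tr C_1=\tr(I-G_0)+\tr(G_0\Gamma_2G_1)\le\tr\Gamma_1+\tr\Gamma_2=e(t)/t,
\]
where we used that $G_0$ is similar to $(I+\Gamma_1)^{-1}$. As $M_i\preceq t(I+D_i)$,
\[
\|M_i^{1/2}C_i^2M_i^{1/2}\|_*\le\|M_i^{1/2}C_i\|_F\,\|C_iM_i^{1/2}\|_F\le e(t)+t\tr D_i.
\]
Adding the cases $i=1,2$ proves the second bound in \eqref{eq:trunc}.

\paragraph{Step 3: choosing the levels.}
This step follows the fundamental lemma of interpolation theory \cite{cjm}. Let $q=1+\sqrt2$ and $t_0=0$. Let $t_{j+1}$ be the least $t$ such that $t\ge qt_j$ and $e(t)\le e(t_j)/q$. By continuity, one of these two conditions holds with equality. Since $t_1>0$, we reach $e(t_J)=0$ after finitely many steps, and then $y_{t_J}=y$. Put $u_j=y_{t_{j+1}}-y_{t_j}$ for $0\le j<J$.

Given $\tau$, choose $s\in[0,\|y\|_2]$ with $\|y\|_{(\tau)}=e(s)+\tau s$, and choose $h$ with $t_h\le s\le t_{h+1}$. Set $i=h+1$ if $t_{h+1}=qt_h$, and $i=h$ otherwise. In both cases $t_i\le qs$ and $e(t_i)\le qe(s)$. Summing geometric series, and noting that $1+2/(q-1)=q$, we get from \eqref{eq:trunc} that
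\begin{align*}
\sum_{j<i}\|u_j\|_2&\le3\sum_{j<i}(t_j+t_{j+1})\le3qt_i\le3q^2s,\\
\sum_{j\ge i}\|u_j\|_*&\le3\sum_{j\ge i}\big(e(t_j)+e(t_{j+1})\big)\le3qe(t_i)\le3q^2e(s).
\end{align*}
Since $3q^2=\gamma$, this proves (a). \qed

\end{document}
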